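# A RANDOMIZED RANK-DRIVEN NETWORK FOR THE MINIMUM SPANNING BALL: NEARLY TIGHT BOUNDS ON THE NUMBER OF CYCLES

Claude

*Autonomous unpublished manuscript*

The network of Datta and Parui for the minimum spanning circle ranks all $n$ input points by their distance from a weight vector in every cycle, and then uses only the winner. In high dimension, this takes of the order of $\varepsilon^{-2}$ cycles to locate the center within $\varepsilon$ times the radius. We determine, up to logarithmic factors, how much can be gained from the rest of the ranking. The top neuron is allowed to use random numbers and to receive one weighted sum of the points per cycle. Its memory and arithmetic are not charged. We construct a rule that needs $O(\varepsilon^{-2/3}\log^4 n)$ cycles in every dimension $d$. We also prove that every randomized rule needs $\Omega(\min\{n,d,\varepsilon^{-2/3}\})$ cycles, even if it is told all the distances exactly. An application to linear separation is given.

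*Keywords:* Minimum spanning circle; one-center; neural networks; ranks; query complexity; lower bound; linear separation.

## 1. Introduction

The *minimum spanning ball* of $n$ points in $\mathbb R^d$ is the smallest ball containing them. In the plane it is bounded by the minimum spanning circle. We study the number of cycles that a network needs in order to find its center with an error of at most $\varepsilon$ times its radius.

Datta [7] proposed to move a weight vector repeatedly toward the farthest input point. Datta and Parui [8] analyzed this rule in the plane and gave it a three-layer architecture. The bottom layer computes the distances, the middle layer ranks them, and the top neuron receives the winning point. Bădoiu and Clarkson [3] showed that, with learning rate $1/(t+1)$, the relative error after $t$ cycles is at most $1/\sqrt t$. No rule that forms affine combinations of its winners has a better order in high dimension. Indeed, for $2t$ orthonormal points, the affine hull of any $t$ of them is at distance $1/\sqrt{2t}$ from the center.

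Faster methods use the numerical values of all the distances. Accelerated gradient methods need about $\varepsilon^{-1}$ cycles (see [2]). The exponent $2/3$ appeared in the work of Carmon *et al.* [6], whose method also reads many single points. The closest results concern linear separation with margin $\gamma$ by exact matrix-vector products. Kornowski and Shamir [13] proved that deterministic algorithms need about $\gamma^{-2/3}$ products. Karmarkar, O'Carroll and Sidford [11, 12] attained this number up to logarithmic factors.

A ranking does not supply such products. It can be calibrated by fetching $k$ points, but this only places the other distances in $k+1$ intervals. In this paper we show that the exponent $2/3$ can nevertheless be attained with ranks. It is even enough to learn which points lie outside a chosen ball. We also show that the exponent cannot be lowered by exact distances and randomization together.

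The algorithm combines exponential multipliers [16], inexact proximal steps followed by an extragradient correction [15], and unbiased rounding [1]. From [11] we take the idea of learning a model of the data from failed steps and charging the failures to a Frobenius norm. We control that norm by a penalty on record weights, which resembles the insurance strategies of [10]. The lower bound follows [4] in using an ill-conditioned random square matrix. It requires a different ensemble, since distances reveal the lengths of the rows.

Section 2 states the model, the theorems and the algorithm. Section 3 proves the upper bound and Sec. 4 the lower bound. Two applications follow in Sec. 5.

## 2. The Rank-Driven Algorithm

Let $P_1,\dots,P_n\in\mathbb R^d$, with $n\ge2$, and put
$$f(W)=\max_i\|W-P_i\|^2 .$$
The center $W^*$ minimizes $f$, and the radius is $r=\sqrt{f(W^*)}$. Throughout, $0<\varepsilon\le1/2$ and all implied constants are absolute.

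**Definition 1.** In one *cycle*, the top neuron chooses $W\in\mathbb R^d$ and receives a report. It then chooses real numbers $\mu_1,\dots,\mu_n$ and receives $\sum_i\mu_iP_i$. We consider three kinds of report.

- A *distance report* lists all the numbers $\|W-P_i\|$.
- A *rank report* lists the indices in order of distance from $W$, with ties broken by index.
- A *ball report* is the set $\{i:\|W-P_i\|^2>\tau\}$, for one number $\tau$ chosen together with $W$.

Initially the top neuron knows only $n$, $d$ and $\varepsilon$. Its choices may be any measurable functions of the earlier answers and of random numbers. A rule has *accuracy* $\varepsilon$ if, on every input, its output satisfies $\|W-W^*\|\le\varepsilon r$ with probability at least $2/3$.

The rule of [8] uses rank reports, with $\mu_i=1$ for the winner and $\mu_i=0$ otherwise.

**Theorem 1.** *There are randomized rules of accuracy $\varepsilon$ that use $O(\varepsilon^{-2/3}\log^3n)$ cycles with ball reports, or $O(\varepsilon^{-2/3}\log^4n)$ cycles with rank reports. With probability at least $2/3$, their output satisfies $f(W)\le(1+\varepsilon^2)r^2$.*

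**Theorem 2.** *Every randomized rule of accuracy $\varepsilon$ needs $\Omega(\min\{n,d,\varepsilon^{-2/3}\})$ cycles in the worst case, even with distance reports.*

A ball report can be obtained in $O(\log n)$ rank cycles, by a binary search along the ranking that fetches one point at a time. Hence we describe the algorithm with ball reports. These give a farthest point, and so $f(W)$, in $O(\log n)$ expected cycles: fetch a point, ask which points are strictly farther, fetch one of those uniformly at random, and repeat.

The main part of the algorithm treats linear inequalities $s_i(x)\le0$, where
$$s_i(x)=b_i+\langle a_i,x\rangle,\qquad \|a_i\|\le1,\qquad i=1,\dots,n .$$
A *threshold query* returns $\{i:s_i(x)>\tau\}$, and a *sum query* returns $\sum_i\mu_ia_i$. An integer $m\ge2$ is given. We fix
$$\kappa=1/10,\qquad \delta=1/500,\qquad \beta=\kappa^2/160 .$$

The algorithm keeps a point $x$. For each $i$ it also keeps a weight $\lambda_i>0$, a ceiling $c_i\ge\lambda_i$, and a guess $M_i$ for $a_i$ with $\|M_i\|\le1$.

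Given a set $J$ of indices, consider vectors $u=(u_0,(u_i)_{i\in J})$ with $u_0\in\mathbb R^d$ and $u_i\in\mathbb R$. Their inner product is
$$\langle u,u'\rangle=\langle u_0,u_0'\rangle+\sum_{i\in J}\lambda_iu_iu_i' .$$
For any family $B=(B_i)$ of vectors in $\mathbb R^d$, define
$$G(u)=\Big(-\sum_{i\in J}\lambda_i(1+u_i)a_i,\ \big(s_i(x+u_0)\big)_{i\in J}\Big),$$
$$L_Bu=\Big(-\sum_{i\in J}\lambda_iu_iB_i,\ \big(\langle B_i,u_0\rangle\big)_{i\in J}\Big).$$
Then $G(u')-G(u)=L_a(u'-u)$. Also $\langle L_Bu,u\rangle=0$, so $(I-\theta L_B)^{-1}$ exists and has norm at most 1 for every real $\theta$.

**Definition 2.** Suppose that $|s_i(x+u_0)|<1$ for all $i\in J$. A *reading* $\hat G(u)$ is obtained as follows. Its first component is that of $G(u)$, given by a sum query. Let $\omega=\delta\kappa/\sqrt{24m}$. Take the grid consisting of $0$ and the numbers $\pm\omega(1+\delta)^j$, $j=0,1,\dots$, continued until it covers $[-1,1]$. Draw a fresh uniform number $\xi\in[0,1]$. If $s_i(x+u_0)$ lies in the grid interval $(g,g']$, put
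$$\hat G(u)_i=\begin{cases}g'&\text{if } s_i(x+u_0)>g+\xi(g'-g),\\ g&\text{otherwise.}\end{cases}$$

A reading costs $O(\log m)$ queries, because the same thresholds serve all the indices. The following procedure uses readings to solve $u=\theta G(u)$ approximately.

### The Procedure STEP

**Step 1.** Put $u=0$, and let $\theta$ be the largest power of 2 not exceeding $1/(2600m)$.

**Step 2.** If $\theta=1$ or $\|u\|\ge\kappa$, return $(\theta,u)$.

**Step 3.** Make a *trial*, that is, compute
$$D=(I-2\theta L_M)^{-1}\big(2\theta\hat G(u)-u\big),\qquad u'=u+D,\qquad e=2\theta\hat G(u')-u' .$$

**Step 4.** If $\|e\|\le\kappa/20$, *accept* the trial and replace $(\theta,u)$ by $(2\theta,u')$. Otherwise *reject* it, and for each $i\in J$ replace $M_i$ by the projection onto the unit ball of
$$M_i+\frac{\lambda_i}{80c_i}\,h_i,\qquad\text{where } h_i=\frac{e_iD_0-D_ie_0}{\|e\|\,\|D\|}.$$
In either case go to Step 2.

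### The Algorithm FEAS

**Step 1.** Put $x=0$, and put $\lambda_i=c_i=m/n$ and $M_i=0$ for all $i$.

**Step 2.** If $s_i(x)>\kappa$ for some $i$, replace $x$ by $x-\kappa a_i$ for one such $i$ and go to Step 6.

**Step 3.** Put $J=\{i:s_i(x)>-3\kappa\}$ and obtain $(\theta,u)$ from STEP. Record the point $x+u_0$ with weight $\theta$. Call the iteration *full* if $\theta=1$.

**Step 4.** Take a fresh reading and put $z=\theta\hat G(u)/80$. Replace $x$ by $x+z_0$. For each $i\in J$, multiply $\lambda_i$ by $\exp(z_i+z_i^2)$.

**Step 5.** For each $i$ with $\lambda_i>c_i$, halve $\lambda_i$ and double $c_i$.

**Step 6.** This ends an iteration. If $\sum_ic_i>24m$, or if $12m/\beta$ iterations have been made, report failure. Otherwise, if $m$ iterations have been full, return the weighted mean $\bar x$ of the recorded points. Otherwise go to Step 2.

Step 5 serves two purposes. The weight it removes pays for the growth of the ceilings, which in turn bounds the number of rejected trials. It also leaves $\lambda_ic_i$ unchanged, so this product retains the accumulated violation of the $i$th inequality.

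### The Algorithm BALL

**Step 1.** Put $W=P_1$ and compute $f(W)$. If it is zero, return $W$. Otherwise choose the unit of length so that $f(W)=1$. Put $K=\lceil\log_2(4/\varepsilon^2)\rceil$.

**Step 2.** For $k=1,\dots,K$ in turn, put
$$\alpha=2^{-k},\qquad m=\big\lceil(7000\ln n)^{2/3}\alpha^{-1/3}\big\rceil,\qquad \ell=\sqrt{2\alpha/m},$$
and perform Step 3 a total of $32000(K-k+1)$ times. After the last stage, return $W$.

**Step 3.** Run FEAS on
$$s_i(x)=\frac{\|W-P_i\|^2-f(W)+\alpha}{2\ell}+\langle W-P_i,x\rangle .\tag{1}$$
If it returns $\bar x$ and $f(W+\ell\bar x/400)<f(W)$, replace $W$ by $W+\ell\bar x/400$.

## 3. Analysis and Convergence of the Algorithm

We first bound the cost of FEAS, then prove its convergence, and then deduce Theorem 1. Two standard facts are used.

**Result 1.** $f(W)\ge r^2+\|W-W^*\|^2$ for every $W$. (Write $W^*$ as a convex combination of points on the bounding sphere, and average their squared distances from $W$.)

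**Result 2** (Ville's inequality). A nonnegative supermartingale with initial value $Y_0$ ever reaches a level $y>0$ with probability at most $Y_0/y$.

Consider an iteration that reaches Step 3 of FEAS with $\lambda_i\le c_i$ for all $i$. Then $\sum_i\lambda_i\le24m$, and $|s_i(x)|\le3\kappa$ for $i\in J$. Readings are therefore defined whenever $\|u\|\le3\kappa$. A grid interval containing a number $s$ has length at most $\delta|s|+\omega$. Hence
$$\mathbb E\,\hat G(u)=G(u),\qquad \|\hat G(u)-G(u)\|\le\delta\big(\|G(u)\|+\kappa\big),\qquad |\hat G(u)_i|\le4\kappa+\|u\| .\tag{2}$$
The two inequalities hold for every value of $\xi$.

**Lemma 1.** *Throughout STEP,*
$$\|\theta G(u)-u\|\le\kappa/10,\qquad \|u\|\le3\kappa,\qquad |u_i|\le1\quad(i\in J).\tag{3}$$
*Each rejected trial lowers $\Psi=\sum_ic_i\|a_i-M_i\|^2$ by at least $1/6400$.*

**Proof.** Initially (3) holds, because $\|G(0)\|\le24m+3\kappa\sqrt{24m}\le26m$.

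At a trial we have $2\theta\le1$ and $\|u\|<\kappa$. Denote the errors of its two readings by
$$\eta=2\theta\big(\hat G(u)-G(u)\big),\qquad \eta'=2\theta\big(\hat G(u')-G(u')\big).$$
Since $2\theta\|G(u)\|\le2.2\kappa$, (2) gives $\|\eta\|\le4\delta\kappa$. Thus
$$\|D\|\le\|2(\theta G(u)-u)+u+\eta\|\le2\kappa ,$$
and $\|u'\|\le3\kappa$. The definition of $D$ can be written as
$$u'=2\theta\big(\hat G(u)+L_MD\big).\tag{4}$$
Hence $|u_i'|\le5\kappa+2\kappa\le1$.

Next, $2\theta G(u')=e+u'-\eta'$. By (2), $\|\eta'\|\le\delta(\|e\|+4\kappa+\|\eta'\|)$, and so
$$\|\eta'\|\le2\delta(\|e\|+4\kappa).$$

*Case 1. The trial is accepted.* Then $\|2\theta G(u')-u'\|\le\|e\|+\|\eta'\|\le\kappa/10$. So (3) is preserved.

*Case 2. The trial is rejected.* Then $\kappa<20\|e\|$, and
$$\|\eta\|+\|\eta'\|\le242\,\delta\|e\|\le\|e\|/2 .$$
By (4), $e=2\theta L_{a-M}D+\eta'-\eta$. It follows that
$$\langle e,L_{a-M}D\rangle\ge\|e\|^2/2\ge\|e\|\,\|D\|/80 .$$
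In particular $D\ne0$. Expanding the left side gives
$$\sum_{i\in J}\lambda_i\langle a_i-M_i,h_i\rangle\ge1/80 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$\Big(\sum_{J}\lambda_i\|h_i\|^2\Big)^{1/2}\le\frac{\big(\sum_J\lambda_ie_i^2\big)^{1/2}\|D_0\|+\big(\sum_J\lambda_iD_i^2\big)^{1/2}\|e_0\|}{\|e\|\,\|D\|}\le1 .$$
Projection onto the unit ball does not increase the distance from $a_i$. Since $\lambda_i\le c_i$, the change of $\Psi$ is at most
$$-\frac2{80}\sum_J\lambda_i\langle a_i-M_i,h_i\rangle+\frac1{6400}\sum_J\frac{\lambda_i^2}{c_i}\|h_i\|^2\le-\frac1{6400}.\qquad\square$$

By (2) and (3), $|z_i|\le1/80$ in Step 4 of FEAS. A weight therefore less than doubles there, and Step 5 restores $\lambda_i\le c_i$. So Lemma 1 applies in every iteration.

**Lemma 2.** *FEAS always stops after $O(m\log^2m)$ queries.*

**Proof.** There are $O(m)$ iterations, each with $O(\log m)$ accepted trials. Initially $\Psi\le m$. It increases only in Step 5, by at most four times the increase of $\sum_ic_i$. Trials are made only while $\sum_ic_i\le24m$. By Lemma 1, the whole run has $O(m)$ rejected trials. Each trial, and the remainder of each iteration, costs $O(\log m)$ queries. $\square$

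Suppose now that some $x^*$ satisfies
$$\|x^*\|^2\le m,\qquad s_i(x^*)\le0\quad\text{for all }i.\tag{5}$$
Put
$$\Phi=\tfrac12\|x-x^*\|^2+\sum_i\lambda_i+\tfrac12\sum_ic_i .$$

**Lemma 3.** *A move in Step 2 of FEAS lowers $\Phi$ by at least $\beta$. Given everything that precedes Step 4, the expected change of $\Phi$ in Steps 4 and 5 is at most $\beta$ if the iteration is full, and at most $-\beta$ otherwise.*

**Proof.** In Step 2 we have $\langle a_i,x-x^*\rangle>\kappa$, so $\Phi$ falls by at least $\kappa^2/2$. Step 5 does not increase $\Phi$, since it removes $\lambda_i/2>c_i/2$ and adds $c_i/2$.

Consider Step 4. Let $\bar z=\mathbb Ez=\theta G(u)/80$, and note that $z_0=\bar z_0$. Since $1+u_i\ge0$ and $s_i(x^*)\le0$,
$$\langle z_0,x+u_0-x^*\rangle=-\frac{\theta}{80}\sum_J\lambda_i(1+u_i)\big(s_i(x+u_0)-s_i(x^*)\big)\le-\sum_J\lambda_i(1+u_i)\bar z_i .$$
Equivalently,
$$\langle z_0,x-x^*\rangle+\sum_J\lambda_i\bar z_i\le-\langle\bar z,u\rangle .$$
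For $|t|\le1/80$ we have $\exp(t+t^2)\le1+t+2t^2$. By (2) and (3), $\|z\|\le\kappa/20$. The expected change of $\Phi$ is therefore at most
$$-\langle\bar z,u\rangle+2\,\mathbb E\|z\|^2\le-\frac{\|u\|\,(\|u\|-\kappa/10)}{80}+\frac{\kappa^2}{200}.$$
The right side is always at most $\beta$. If the iteration is not full, then $\|u\|\ge\kappa$ and it is at most $-\beta$. $\square$

**Lemma 4.** *Under* (5), *with probability at least $1/2$, FEAS returns a point $\bar x$ with*
$$\|\bar x\|\le7\sqrt m,\qquad \max_is_i(\bar x)\le\frac{1200\ln n}{m}.$$

**Proof.** Let $F_t$ count the full iterations among the first $t$. By Lemma 3,
$$Y_t=\Phi_t+\beta t+2\beta(m-F_t),$$
stopped when the algorithm stops, is a nonnegative supermartingale. Also $Y_0\le3m$. By Result 2, with probability at least $3/4$ it stays below $12m$. In that event neither failure condition occurs, and $\|x-x^*\|^2<24m$ throughout. Every recorded point then has norm at most $\sqrt m+\sqrt{24m}+3\kappa\le7\sqrt m$.

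For each $i$, let $\sum'$ denote a sum over the executions of Step 4 so far in which $i\in J$. Put
$$X_i=\exp{\sum}'(\bar z_i-z_i-z_i^2).$$
For $|t|\le1/2$ we have $\exp(-t-t^2)\le1-t$. Each new factor of $X_i$ thus has conditional mean at most $(1-\bar z_i)\exp(\bar z_i)\le1$. So $\sum_iX_i$ is a supermartingale starting at $n$, and with probability at least $3/4$ it stays below $4n$.

Suppose that both events occur. Step 5 preserves $\lambda_ic_i$, so
$$\exp{\sum}'(z_i+z_i^2)=\lambda_ic_i\,(n/m)^2\le(24n)^2 .$$
Consequently $\sum'\bar z_i\le\ln(2304n^3)\le15\ln n$.

When $i\notin J$, the recorded point satisfies $s_i(x+u_0)\le-3\kappa+3\kappa=0$. Summing over all the recorded points, we get
$$\sum\theta\,s_i(x+u_0)\le80{\sum}'\bar z_i\le1200\ln n .$$
The total weight $\sum\theta$ is at least $m$, and $s_i$ is affine. This proves the lemma. $\square$

**Proof of Theorem 1.** In BALL we always have $f(W)\le1$. So the vectors $a_i=W-P_i$ have norm at most 1. From (1),
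$$\|W+\ell x-P_i\|^2=f(W)-\alpha+2\ell s_i(x)+\ell^2\|x\|^2 .\tag{6}$$
Hence a threshold query is a ball report. A sum query also takes one cycle.

Call $f(W)-r^2$ the *gap*, and suppose that it lies in $(\alpha,2\alpha]$. By Result 1 and (6), $x^*=(W^*-W)/\ell$ satisfies (5). By Lemma 4 and the choice of $m$, with probability at least $1/2$ we get
$$2\ell s_i(\bar x)\le\alpha/2\quad\text{for all }i,\qquad \ell^2\|\bar x\|^2\le98\alpha .$$
Also $2\ell s_i(0)\le\alpha$. With $t=1/400$, (6) then gives
$$f(W+t\ell\bar x)\le f(W)-t\alpha/2+98t^2\alpha\le f(W)-\alpha/1600 .$$

The gap never increases. Starting from a gap of at most $2\alpha$, the expected number of executions of Step 3 needed to bring it to at most $\alpha$ is therefore at most 3200. By Markov's inequality, each block of 32000 executions achieves this with conditional probability at least $9/10$. If the earlier stages have succeeded, stage $k$ thus fails with probability at most $10^{-(K-k+1)}$.

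The initial gap is at most 1, and $r\ge1/2$. So with probability at least $8/9$ the final gap is at most $2^{-K}\le\varepsilon^2r^2$. Result 1 then gives $\|W-W^*\|\le\varepsilon r$.

It remains to count the cycles. If $n\le\varepsilon^{-2/3}$, we fetch all the points instead of running BALL. Otherwise $\log m=O(\log n)$ at every stage. By Lemma 2, the expected number of ball cycles, including the evaluations of $f$, is
$$O\Big(\sum_{k=1}^K(K-k+1)\,2^{k/3}\log^{8/3}n\Big)=O\big(\varepsilon^{-2/3}\log^{8/3}n\big).$$
Cutting the run off at nine times this bound leaves a success probability of at least $7/9$. Rank reports cost a further factor $O(\log n)$. $\square$

## 4. The Limit of the Architecture

We now construct inputs whose center is the solution of a random linear system. Let $Z=[A\ \ Q]$ consist of the first $N$ rows of a uniformly distributed orthogonal matrix of order $2N$, where $A$ and $Q$ are $N\times N$. Identify $\mathbb R^N$ with the span $E$ of the first $N$ coordinate vectors of $\mathbb R^{2N}$. Almost surely $A$ is invertible. Put $w=A^{-1}\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector.

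We use the following facts about matrices with independent standard normal entries.

**Result 3** [14]. If $\Gamma_1$ is $N\times N$, then $\Pr(\|\Gamma_1^{-1}\|\ge t)\le2.35\sqrt N/t$ for all $t>0$.

**Result 4** [9]. If $\Gamma$ is $N\times2N$, then $\mathbb E\|\Gamma\|\le\sqrt N+\sqrt{2N}$.

**Lemma 5.** *There is a constant $C\ge1$ such that, for all large $N$, with probability at least $0.9$,*
$$\sqrt N/C\le\|w\|\le C\sqrt N,\qquad \|A^{-1}\|\le CN .\tag{7}$$

**Proof.** Condition on rows $2,\dots,N$ of $Z$, and let $v\in E$ be a unit vector orthogonal to them. The first row $Z_1$ is uniform on the unit sphere of an $(N+1)$-dimensional space containing $v$. Hence $\sqrt N\langle Z_1,v\rangle$ tends in law to a standard normal variable. Since $w=v/\langle Z_1,v\rangle$, the bounds on $\|w\|$ hold with probability at least $0.95$ for large $C$.

We may realize $Z$ as $(\Gamma\Gamma^T)^{-1/2}\Gamma$ with $\Gamma=[\Gamma_1\ \ \Gamma_2]$ Gaussian. Then $\|A^{-1}\|\le\|\Gamma_1^{-1}\|\,\|\Gamma\|$. Results 3 and 4 give the last bound with probability at least $0.95$ for large $C$. $\square$

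**Lemma 6.** *Suppose that a procedure makes $k$ adaptively chosen products of the forms $Zx$ and $Z^Tp$, and outputs $\hat w\in E$. Then*
$$\Pr\big(\|\hat w-w\|\le\|w\|/2\big)\le64(k+1)/N .$$

**Proof.** We may assume that $k+1\le N/64$. By fixing its random numbers, we may also assume that the procedure is deterministic.

We maintain a subspace $X=R\oplus R'$, with $R\subset E$ and $R'\subset E^\perp$, and reveal the restriction of $Z$ to $X$. Initially $X=0$. For a product $Zx$, we adjoin to $X$ the components of $x$ in $E$ and $E^\perp$. For a product $Z^Tp$, we reveal the answer and then adjoin its two components. At the end we adjoin $\hat w$, as if $Z\hat w$ had been requested. Throughout, $\dim X\le N/2$.

Given all that has been revealed, the law of $Z$ is invariant under $Z\mapsto ZU$ for every orthogonal $U$ that fixes $X$ pointwise. This follows by induction from two observations. Conditioning on $Zx$ preserves invariance under the subgroup that fixes $x$. Since $(ZU)^Tp=U^TZ^Tp$, conditioning on $Z^Tp$ preserves invariance under the subgroup that fixes the observed vector.

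Write $\Pi$ for orthogonal projection. We claim that each of the $k+1$ stages raises
$$\rho=\|\Pi_Rw\|^2/\|w\|^2$$
by at most $48/N$ in expectation.

Condition on the past, and let $E_0=E\cap X^\perp$. The past determines whether $w\in R$, since this is equivalent to $\mathbf e_1\in Z(R)$. In that case there is nothing to prove. Otherwise let $\nu$ be the unit vector along $\Pi_{E_0}w$. The stage adjoins to $R$ at most one unit vector $q\in E_0$, and $\rho$ rises by at most $\langle q,\nu\rangle^2$.

*Case 1. The product is $Zx$.* Here $q$ is determined by the past. By invariance under the orthogonal maps of $E_0$, the vector $\nu$ is uniform on its unit sphere. So $\mathbb E\langle q,\nu\rangle^2=1/\dim E_0\le2/N$.

*Case 2. The product is $Z^Tp$.* Put $y=\Pi_{X^\perp}Z^Tp$. Its length is determined by the past, because $\|Z^Tp\|=\|p\|$ and $\Pi_XZ^Tp$ is known. If $y=0$, nothing is adjoined. Otherwise scale $p$ so that $\|y\|=1$. Then
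$$\langle q,\nu\rangle^2=\frac{\langle y,\nu\rangle^2}{\|\Pi_{E_0}y\|^2}.$$

To estimate the numerator, consider the known subspace $H=Z(R)+\mathbb R\mathbf e_1$. Since $A$ is invertible,
$$\{x\in E_0:Zx\in H\}=E_0\cap(R+\mathbb Rw)=\mathbb R\nu .$$
Thus $\mathbb R\nu=E_0\cap V^\perp$, where $V=Z^T(H^\perp)$. For this estimate only, condition further on $Z^Tp'$ for all $p'$ in a basis of $H^\perp$. This determines $V$ and $\pm\nu$. The law remains invariant under the orthogonal maps of $(X+V)^\perp$. That space contains $\nu$ and has dimension at least $N/2$. Hence $\mathbb E\langle y,\nu\rangle^2\le2/N$.

For the denominator, condition on the past alone. Then $y$ is uniform on the unit sphere of $X^\perp$. The beta-distributed variable $\|\Pi_{E_0}y\|^2$ has mean at least $1/4$ and variance at most $1/(2\dim X^\perp)\le1/(2N)$. By Chebyshev's inequality, it is below $1/8$ with probability at most $32/N$. Since $\langle q,\nu\rangle^2\le1$ always,
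$$\mathbb E\langle q,\nu\rangle^2\le8\cdot\frac2N+\frac{32}N=\frac{48}N .$$

This proves the claim, so at the end $\mathbb E\rho\le48(k+1)/N$. Now $\hat w\in R$, and therefore $\|\hat w-w\|\le\|w\|/2$ implies $\rho\ge3/4$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 2.** Put
$$N=\Big\lfloor\min\big\{n/4,\ (d-1)/2,\ (4C^3\varepsilon)^{-2/3}\big\}\Big\rfloor .$$
At least one cycle is always needed, so we may assume that $N$ is large. Let $A_i$ and $Q_i$ be the rows of $A$ and $Q$. Put $\zeta=1/(C^2N^2)$ and $b=\zeta\mathbf e_1$. Take the $4N$ points
$$P_{i,\sigma,\sigma'}=\Big(\sigma A_i,\ \sigma'Q_i,\ \sigma'\sqrt{1+2\sigma b_i}\Big)\in\mathbb R^{2N+1},\qquad \sigma,\sigma'\in\{-1,1\}.$$
Repeat points and append zero coordinates to reach the given $n$ and $d$.

The squared lengths of the points are $2+2\sigma b_i$, which do not depend on $Z$. A distance report can therefore be computed from two products $Zx$. A weighted sum can be computed from two products $Z^Tp$. So $T$ cycles are simulated by $4T$ products.

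The set is unchanged when the last $N+1$ of its $2N+1$ coordinates are negated. Its center is unique, and so has the form $(x,0,0)$. At such points,
$$f(x,0,0)=2+\|x\|^2+2\|Ax-b\|_\infty .$$
Taking $x=0$ shows that $r\le2$.

Assume (7), and put $p=(A^T)^{-1}\zeta w$. Then
$$\|p\|_1\le\sqrt N\cdot CN\cdot\zeta C\sqrt N=1 .$$
For every $x$,
$$\|x\|^2-\|\zeta w\|^2\ge2\langle\zeta w,x-\zeta w\rangle=2\langle p,Ax-b\rangle\ge-2\|Ax-b\|_\infty .$$
Hence $W^*=(\zeta w,0,0)$. Moreover,
$$\varepsilon r\le\frac{1}{2C^3N^{3/2}}\le\frac{\zeta\|w\|}2 .$$

Let $\hat w$ be the first block of the output, divided by $\zeta$. A rule of accuracy $\varepsilon$ gives $\|\hat w-w\|\le\|w\|/2$ with probability at least $0.9\cdot\frac23=0.6$. By Lemma 6, $64(4T+1)\ge0.6N$. Thus $T=\Omega(N)$. $\square$

## 5. Applications

### 5.1. *Dependence on the dimension*

Datta and Parui [8] expected the complexity of their network to be unchanged in higher dimensions. The best attainable number of cycles does have a bound independent of $d$. Below that bound, it grows essentially linearly with $d$.

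**Corollary 1.** *For each of the three kinds of report, the least number of cycles of a randomized rule of accuracy $\varepsilon$ is $\min\{n,d,\varepsilon^{-2/3}\}$, up to a factor $O(\log^4(n/\varepsilon))$.*

**Proof.** All the points can be fetched in $n$ cycles. In view of Theorems 1 and 2, only the upper bound in terms of $d$ remains.

The center-of-gravity method minimizes a convex function with values in $[-B,B]$ on a convex body with error at most $2B(1-1/\mathrm e)^{t/d}$, using $t$ values and subgradients [5, Theorem 2.1]. Normalize so that $f(P_1)=1$. The unit ball about $P_1$ contains $W^*$, and $0\le f\le4$ on it. A farthest point supplies both the value and a subgradient, in $O(\log n)$ expected cycles. By Result 1, $t=O(d\log(1/\varepsilon))$ suffices. Cut the run off at three times the bound on its expected length. $\square$

### 5.2. *Linear separation*

Let $p_1,\dots,p_n\in\mathbb R^d$ have norm at most 1. Suppose that a unit vector $y^*$ satisfies $\langle p_i,y^*\rangle\ge\gamma$ for all $i$, where $0<\gamma\le1/2$ is known. A *separator* is a vector $y$ with $\langle p_i,y\rangle>0$ for all $i$.

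**Corollary 2.** *A separator can be found with probability at least $2/3$ by $O(\gamma^{-2/3}\log^3n)$ queries, each asking either for a weighted sum of the $p_i$ or for the indices of the $p_i$ in an open halfspace. If $\min\{n,d,\gamma^{-2/3}\}$ is sufficiently large, every randomized algorithm with this guarantee needs $\Omega(\min\{n,d,\gamma^{-2/3}\})$ queries, even if a query may return all the inner products $\langle p_i,y\rangle$.*

**Proof.** For the upper bound, we may assume $n>\gamma^{-2/3}$. Put
$$m=\big\lceil(2400\ln n/\gamma)^{2/3}\big\rceil,\qquad s_i(x)=\gamma\sqrt m-\langle p_i,x\rangle .$$
Then $x^*=\sqrt m\,y^*$ satisfies (5). By Lemma 4, with probability at least $1/2$ we get $\langle p_i,\bar x\rangle\ge\gamma\sqrt m/2$ for all $i$. One query checks this, so two runs suffice. Lemma 2 gives the cost.

For the lower bound, take $N$ as in Sec. 4 with $\gamma$ in place of $\varepsilon$. Put $\zeta'=1/(2C^2N)$ and use the vectors
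$$\tfrac12(\zeta'A_1\pm A_i),\qquad 2\le i\le N .$$
Under (7), the unit vector $w/\|w\|$ has margin $\zeta'/(2\|w\|)\ge\gamma$.

Any separator satisfies $|\langle A_i,y\rangle|<\zeta'\langle A_1,y\rangle$ for $i\ge2$. With one more product we can scale it so that $\langle A_1,y\rangle=1$. Then
$$\|y-w\|\le\|A^{-1}\|\,\zeta'\sqrt N\le\frac{\sqrt N}{2C}\le\frac{\|w\|}2 .$$
Each query is simulated by one product, so Lemma 6 shows that $\Omega(N)$ queries are needed. $\square$

## 6. Conclusions

In high dimension, the winner rule takes of the order of $\varepsilon^{-2}$ cycles. A randomized top neuron that uses the whole ranking and receives weighted sums needs only the cube root of this number, apart from logarithmic factors. Exact distances save at most logarithmic factors more.

These results count cycles. Our top neuron stores $O(nd)$ numbers and solves a linear system at each trial, and no gain in sequential running time is claimed. We leave open whether a deterministic rule, or a rule with little memory, can attain the exponent $2/3$ from ranks.
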